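# Hearing a Random Field: On the Recovery of the Variance Profile from Two PCA Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** In their work on Schrödinger PCA, Liu, Qian, Wang, Yan and Yang asked whether one can hear the shape of a random field. We show that, for a smooth correlation function other than a cosine, the two largest PCA eigenvalues, as functions of the correlation matrix, determine the variance profile up to translation and point reflection. This holds in every dimension and for every profile determined by its moments, with no assumption of regularity, symmetry or genericity. One eigenvalue is not enough in general, but in dimension three and higher it suffices under an explicit skewness condition. For the Laplace correlation on the line, even the whole spectrum at all correlation lengths is not enough. For Matérn correlations of almost every smoothness, it determines compactly supported profiles.

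## I. Introduction

Principal component analysis (PCA) summarizes a random field by a few modes and their eigenvalues. Liu et al. [1] studied fields with a position-dependent variance $A(x)$ and a correlation matrix $\Sigma$. They showed that, at short correlation lengths, the leading modes approximate the bound states of a particle in the potential $-A$. With reference to Kac's drum problem [2], they asked whether the shape of a random field can be heard.

We take the question in Kac's sense: the data are eigenvalues and the unknown is $A$. The same question arises in kernel PCA, where $A$ is the data density and $\Sigma$ is a bandwidth chosen by the analyst. One fixed $\Sigma$ is not enough even for two anchor points, which have three parameters and two eigenvalues. We therefore let $\Sigma$ vary, as one varies Planck's constant in the dual problem. TABLE I summarizes the answers.

**TABLE I.** What the eigenvalues determine.

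| Correlation | Data | Profile determined? | Theorem |
|---|---|---|---|
| Smooth, not a cosine | $\lambda_1,\lambda_2$, all $\Sigma$ | Yes | 1 |
| Same, $d\ge3$ | $\lambda_1$, all $\Sigma$ | Yes, if sufficiently skew | 2 |
| Smooth, integrable | $\lambda_1,\lambda_2$, $\Sigma=\sigma^2I$ | Yes, if radial | 3 |
| Almost every Matérn | All eigenvalues, all $\Sigma$ | Yes, among compactly supported profiles | 4 |
| Gaussian, $d=1$ | $\lambda_1$, all $\Sigma$ | No | 5(a) |
| Gaussian, $d\ge2$ | $\lambda_1,\lambda_2$, $\Sigma=\sigma^2I$ | No | 5(b) |
| Laplace or cosine, $d=1$ | All eigenvalues, all $\Sigma$ | No | 5(c) |

The closest uniqueness theorems concern Schrödinger operators. Borg [3] recovers a potential on an interval from two complete spectra, and Hall [4] studies the recovery of symmetric wells from the ground state energy as a function of the coupling. The semiclassical spectrum determines the Taylor series of a one-dimensional well with nonzero cubic term [5], analytic wells with reflection symmetries [6], and monotone radial wells [7]. Recent work treats generic wells in dimension two [8, 9]. Semiclassical expansions cannot determine all smooth wells [10]. None of these results transfers to PCA, because the duality of [1] is approximate.

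We work instead with long correlation lengths, the *flat limit* of Driscoll and Fornberg [11]. Barthelmé and Usevich [12] computed the leading term of each eigenvalue of a kernel matrix in this limit. On the line, these terms give the norms of the monic orthogonal polynomials, which is half of the Jacobi parameters. We use only two eigenvalues, but to all orders. We know of no earlier theorem that recovers an arbitrary profile from PCA eigenvalues.

## II. Method

### A. Notations and Backgrounds

**Random Field.** As in [1], the covariance is
$$C(x,y)=\sqrt{A(x)A(y)}\,K\big(\Sigma^{-1/2}(x-y)\big),\qquad x,y\in\mathbb R^d,$$
with $\Sigma$ constant and positive definite. The correlation function $K$ is known. It is continuous, radial and positive definite, with $K(0)=1$. By Bochner's theorem, $K(x)=\mathbb E\,e^{i\omega\cdot x}$ for a random vector $\omega$ with an $O(d)$-invariant law $\rho$. Let $w$ be the first coordinate of $\omega$, let $w_j=\mathbb E\,w^j$, and let $\omega',w'$ denote independent copies.

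We call $K$ *admissible* if it is $C^\infty$, nonconstant and, when $d=1$, not of the form $\cos(cx)$. Equivalently, $\omega$ has all moments and $|w|$ is not almost surely constant. The Gaussian $e^{-|x|^2/2}$ is admissible.

**PCA.** A *profile* is a nonzero finite positive measure $\mu$ on $\mathbb R^d$. Let $\lambda_1(\mu;\Sigma)\ge\lambda_2(\mu;\Sigma)\ge\cdots$ be the eigenvalues, padded with zeros, of
$$T_\mu\varphi(x)=\int K\big(\Sigma^{-1/2}(x-y)\big)\varphi(y)\,d\mu(y)\qquad\text{on }L^2(\mu).\tag{1}$$
For $d\mu=A\,dx$ these are the PCA eigenvalues of the field. Atomic profiles describe PCA on anchor points.

**Shape.** Two profiles are *equivalent* if a map $x\mapsto\pm x+b$ carries one to the other. Equivalent profiles have the same eigenvalues for every $\Sigma$. A profile is *determinate* if all its moments are finite and no other profile has the same moments. This holds whenever $\int e^{c|x|}d\mu<\infty$ for some $c>0$.

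### B. Two eigenvalues determine the profile

**Theorem 1.** *Let $K$ be admissible, let $\mu$ be determinate, and let $\mu'$ be any profile. Suppose that, for some $\sigma_0>0$,*
$$\lambda_j(\mu;\Sigma)=\lambda_j(\mu';\Sigma)\qquad\text{for }j=1,2\text{ and all }\Sigma\ge\sigma_0^2I.\tag{2}$$
*Then $\mu'$ is equivalent to $\mu$.*

The proof is in Appendix A. Here is the idea for $d=1$, with $\Sigma=\varepsilon^{-2}$. Normalize and center both profiles, and denote their moments by $m_j,m_j'$. Let $n$ be the first odd index with $m_n\ne m_n'$, let $r$ be the first odd index with $m_r\ne-m_r'$, and put $N=n+r$.

Equality of the first eigenvalues forces the even moments of order below $N$ to agree. If $N=\infty$, we are done. If $N<\infty$, the agreement of these even moments gives
$$\lambda_1\lambda_2-\lambda_1'\lambda_2'=-i^N\,\frac{(m_n-m_n')(m_r+m_r')}{n!\,r!\,m_2\,w_2^2}\,\operatorname{Cov}\big(q_n(w),q_r(w)\big)\,\varepsilon^{N-2}+o(\varepsilon^{N-2}),\tag{3}$$
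where $q_n(s)=\mathbb E[(s+w)^nw]$. Both $q_n$ and $q_r$ are strictly increasing functions of $|s|$. The covariance is therefore positive for all $n$, $r$ and $K$, and the second eigenvalues must differ.

### C. Discussions

**When one eigenvalue is enough.** In higher dimensions, the dependence of $\lambda_1$ on the matrix $\Sigma$ can replace $\lambda_2$ (Appendix B).

**Theorem 2.** *In the setting of Theorem 1, let $d\ge3$ and let $\bar x$ be the center of mass of $\mu$. Suppose that*
$$\int \big(\xi\cdot(x-\bar x)\big)\,(x-\bar x)(x-\bar x)^T\,d\mu(x)$$
*has rank at least three for some $\xi\in\mathbb R^d$. Then (2) for $j=1$ alone implies that $\mu'$ is equivalent to $\mu$.*

This is an open and dense condition on the third central moments. It holds, for example, for a product measure with three skewed factors.

**Isotropic correlations.** For radial profiles a single correlation length is all that needs to vary (Appendix C). The profile need not be monotone, and the competitor need not be radial.

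**Theorem 3.** *Let $d\ge2$, let $K$ be admissible and integrable, and let $\mu$ be determinate and $O(d)$-invariant. If a profile $\mu'$ has the same $\lambda_1$ and $\lambda_2$ as $\mu$ for $\Sigma=\sigma^2I$ and all large $\sigma$, then $\mu'$ is a translate of $\mu$.*

This covers the two-dimensional profile $A=(1-|x|^2/40^2)_+$ used in the experiments of [1].

**Short correlation lengths.** For the Gaussian correlation, the data may come from any range of $\Sigma$, including the range where the Schrödinger approximation is used (Appendix D).

**Corollary.** *Let $K$ be Gaussian.*

*(i) In Theorem 1 with $d=1$, and in Theorem 2, it is enough that the eigenvalues agree on a set of $\Sigma$ of positive Lebesgue measure.*

*(ii) In every dimension, if $\mu$ is determinate and $\mu'$ is not equivalent to $\mu$, then their spectra differ for almost every $\Sigma$.*

**Rough fields.** The Matérn correlation of smoothness $\nu>0$ is $2^{1-\nu}\Gamma(\nu)^{-1}|x|^\nu\mathcal K_\nu(|x|)$, where $\mathcal K_\nu$ is the modified Bessel function. It is not $C^\infty$, and $\nu=1/2$ gives the Laplace correlation. The next result is also proved in Appendix D.

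**Theorem 4.** *Let $K$ be Matérn with $\nu$ transcendental. Two compactly supported profiles on $\mathbb R^d$ with the same $\sum_j\lambda_j$, $\sum_j\lambda_j^2$ and $\sum_j\lambda_j^3$ for all $\Sigma\ge\sigma_0^2I$ are equivalent.*

## III. Reconstruction Algorithm

The proof of Theorem 1 gives a recursion for the moments. We describe it for a centered probability measure on the line with $m_3\ne0$. The third moment then plays the part that the cubic term plays in [5].

Let $\alpha_j$ and $\beta_j$ be the coefficients of $\varepsilon^j$ in $\lambda_1$ and $\lambda_1\lambda_2$. Perturbation theory for the operators $S$ and $W$ of Appendix A expresses them through $m_2,\dots,m_j$.

1. Obtain $m_2$ from $\alpha_2$, and $m_4$ from $\alpha_4$.
2. Obtain $m_3^2$ from $\beta_4$. Choose $m_3>0$, which fixes the reflection.
3. For $j=6,8,\dots$, obtain $m_j$ from $\alpha_j$, and then $m_{j-1}$ from $\beta_j$.

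Each step has a unique solution. By Lemma 1, $\alpha_j$ does not involve $m_{j-1}$, and it has the nonzero slope $i^j\,\mathbb E(w-w')^j/j!$ in $m_j$. The steps using $\beta_j$ are justified by (3) with $r=3$. So the expansions of two eigenvalues to even order $j$ give the first $j$ moments.

## IV. Examples That Cannot Be Heard

The following examples, constructed in Appendix E, show the limits of Theorem 1.

**Theorem 5.**

*(a) Let $K$ be Gaussian and $d=1$. There are two profiles with exponential moments and the same $\lambda_1$ for every $\Sigma$, of which exactly one has a center of symmetry.*

*(b) Let $K$ be Gaussian and $d\ge2$. There are two profiles with exponential moments and the same $\lambda_1,\lambda_2$ for every $\Sigma=\sigma^2I$, which are not related by any rigid motion.*

*(c) Let $d=1$ and let $K(x)$ be $e^{-|x|}$ or $\cos x$. Let $a\ge0$ be smooth and not even, with support $[-1,1]$. Then*
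$$A(x)=\sum_{s\in\{0,10,30\}}a(x-s),\qquad A'(x)=\sum_{s\in\{0,10,30\}}a(s-x)$$
*are inequivalent, but have the same eigenvalues for every $\Sigma$.*

The profiles in (a) and (b) have atoms. The pair in (c) is the classical construction of homometric sets [13], and the point is that it preserves the whole Laplace spectrum.

For the Laplace kernel the link with Schrödinger operators is exact, since $\frac\sigma2e^{-|x-y|/\sigma}$ is the kernel of $(\sigma^{-2}-\partial_x^2)^{-1}$. Part (c) thus says that the wells $-gA$ and $-gA'$ have the same bound state energies for every $g>0$. Yet by Theorem 1, two eigenvalues of any admissible kernel distinguish $A$ from $A'$.

## V. Conclusions and Discussions

The variance profile of a smoothly correlated field can be heard from two eigenvalues, and two is the smallest number for which Theorem 1 holds. These are uniqueness results for exact data, and we have not proved stability under noise. We also leave open whether an unknown $K$ can be recovered together with $A$, and whether the whole spectrum for $\Sigma=\sigma^2I$ determines a nonradial density when $d\ge2$.

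## Appendix A: Proof of Theorem 1

### 1. A common Hilbert space

Let $H=L^2(\rho)$, and let $\mathbf 1\in H$ be the constant function. For $y\in\mathbb R^d$, let $P(y)$ be the orthogonal projection onto $v_y(\omega)=e^{i\omega\cdot y}$. Since $\rho$ has all moments, $P$ is smooth in operator norm and each derivative is bounded. Also
$$\langle\mathbf 1,P(y)\mathbf 1\rangle=K(y)^2,\qquad\langle P(x)\mathbf 1,P(y)\mathbf 1\rangle=K(x)K(y)K(x-y).\tag{A1}$$

For a real $d\times d$ matrix $M$, put
$$S_\mu(M)=\int P(Mx)\,d\mu(x).$$
If $V\varphi=\int\varphi(x)v_{Mx}\,d\mu$, then $VV^*=S_\mu(M)$ and $V^*V$ has kernel $K(M(x-y))$. So $S_\mu(M)$ has the same nonzero eigenvalues as (1) when $M^TM=\Sigma^{-1}$. By continuity, (2) extends to all small $M$, including singular ones. At $M=0$ the top eigenvalue is the total mass. We may therefore assume that $\mu,\mu'$ are probability measures and that $\mu$ is centered.

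Write $m_j(\xi)=\int(\xi\cdot x)^jd\mu$. For a homogeneous polynomial $f$ of degree $j$, let $\mathcal P[f]$ be the operator on $H$ with kernel $i^jf(\omega-\omega')/j!$. For a profile with all moments, Taylor's theorem gives the asymptotic expansion, in norm,
$$S_\mu(\varepsilon M)\sim\sum_{j\ge0}\varepsilon^j\,\mathcal P[m_j\circ M^T].\tag{A2}$$

The involution $J\varphi(\omega)=\varphi(-\omega)$ satisfies $JP(y)J=P(-y)$. We write $X^\pm=(X\pm JXJ)/2$. Thus $S^+$ contains the even terms of (A2) and $S^-$ the odd terms. Let $\Lambda(X)$ be the top of the spectrum of a self-adjoint operator $X$. Primes on $S$, $W$, $m_j$ and $\lambda_j$ refer to $\mu'$.

### 2. Three lemmas

**Lemma 1.** *Let $J$ be a unitary involution of a Hilbert space, let $e$ be a unit vector with $Je=\pm e$, and let $c>0$. As self-adjoint operators $X,Y$ tend to $c\,ee^*$ in norm,*
$$\begin{aligned}\Lambda(X)-\Lambda(Y)={}&\langle e,(X-Y)^+e\rangle+c^{-1}\operatorname{Re}\langle(X-Y)^-e,(X+Y)^-e\rangle\\&+o\big(\|(X-Y)^+\|+\|(X-Y)^-\|\,\|(X+Y)^-\|\big).\end{aligned}$$

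*Proof.* Near $c\,ee^*$ the function $\Lambda$ is a simple isolated eigenvalue, so it is real analytic [14]. At $c\,ee^*$ we have $D\Lambda[a]=\langle e,ae\rangle$. If $ae,be\perp e$, we also have $D^2\Lambda[a,b]=2c^{-1}\operatorname{Re}\langle ae,be\rangle$ there. By the mean value theorem,
$$\Lambda(X)-\Lambda(Y^++X^-)=\langle e,(X-Y)^+e\rangle+o(\|(X-Y)^+\|).$$

Put $a=(X-Y)^-/2$ and $b=(X+Y)^-/2$. By parity, $ae,be\perp e$. Conjugation by $J$ shows that $F(s,t)=\Lambda(Y^++sa+tb)$ satisfies $F(-s,-t)=F(s,t)$. Hence
$$\Lambda(Y^++X^-)-\Lambda(Y)=F(1,1)-F(-1,1)=\frac12\int_{-1}^1\!\int_{-1}^1\partial_s\partial_tF\,ds\,dt.$$
The right side is $4c^{-1}\operatorname{Re}\langle ae,be\rangle+o(\|a\|\|b\|)$. ∎

**Lemma 2.** *If $\mu$ has all moments and $\Lambda(S_\mu(\varepsilon I))=\Lambda(S_{\mu'}(\varepsilon I))$ for small $\varepsilon$, then $\mu'$ has all moments.*

*Proof.* Write $S,S'$ for these two operators. By (A1),
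$$\iint K(\varepsilon(x-y))^2d\mu'd\mu'=\operatorname{tr}S'^2\ge\Lambda(S)^2\ge\langle\mathbf 1,S\mathbf 1\rangle^2\ge1-C\varepsilon^2.$$
Since $1-K(y)^2\sim w_2|y|^2$ at $0$, Fatou's lemma shows that $\mu'$ has a second moment. Center $\mu'$.

Suppose that $\mu'$ has a moment of even order $p\ge2$. Write $S'=S_p+R$, where $S_p$ is the Taylor polynomial of degree $p$ in $\varepsilon$. Put
$$I_\varepsilon=\int\min(|\varepsilon x|^{p+2},|\varepsilon x|^p)\,d\mu'.$$
The Taylor remainder of $P(y)$ is $O(\min(|y|^{p+1},|y|^p))$. Dominated convergence gives $\|R\|=o(\varepsilon^p)$, and Cauchy–Schwarz gives $\|R\|\le C\varepsilon^{p/2}I_\varepsilon^{1/2}$.

The function $\Lambda(S)-\Lambda(S_p)$ is smooth and even in $\varepsilon$. It equals $\Lambda(S')-\Lambda(S_p)=o(\varepsilon^p)$, so it is $O(\varepsilon^{p+2})$. On the other hand, $S'$ and $S_p$ are both $P(0)+O(\varepsilon^2)$, so
$$\Lambda(S')-\Lambda(S_p)=\langle\mathbf 1,R\mathbf 1\rangle+O(\varepsilon^2\|R\|).$$

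Now $K(y)^2=\mathbb E\cos((w-w')|y|)$. The remainder of $\cos s$ after degree $p$ has constant sign, and its modulus is at least $c\min(|s|^{p+2},|s|^p)$. Hence $|\langle\mathbf 1,R\mathbf 1\rangle|\ge cI_\varepsilon$. We obtain
$$I_\varepsilon\le C\big(\varepsilon^{p+2}+\varepsilon^{2+p/2}I_\varepsilon^{1/2}\big),$$
so $I_\varepsilon=O(\varepsilon^{p+2})$. By Fatou's lemma, $\mu'$ has a moment of order $p+2$. ∎

From now on both profiles are centered. Let $n$ and $r$ be the least odd indices for which the polynomials
$$f=m_n-m_n',\qquad g=m_r+m_r'$$
are respectively nonzero, with the value $\infty$ if there is no such index. Then $n,r\ge3$. Put $N=n+r$, $\eta=\mu-\mu'$ and $\zeta=\mu+\mu'$. Let $[\,\cdot\,]_p$ denote the part of a Taylor series of degree $p$ in $x$, and $[\,\cdot\,]_{n,r}$ the part of bidegree $(n,r)$ in $(x,y)$.

**Lemma 3.** *Suppose that $\Lambda(S_\mu(M))=\Lambda(S_{\mu'}(M))$ for all small $M$. Then $m_p=m_p'$ for every even $p<N$. If $N<\infty$, then for every $M$,*
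$$\int[K(Mx)^2]_N\,d\eta(x)+\iint[K(Mx)K(My)K(Mx-My)]_{n,r}\,d\eta(x)\,d\zeta(y)=0.\tag{A3}$$

*Proof.* Apply Lemma 1 to $S=S_\mu(\varepsilon M)$ and $S'=S_{\mu'}(\varepsilon M)$, with $e=\mathbf 1$. We have $(S-S')^-=O(\varepsilon^n)$ and $(S+S')^-=O(\varepsilon^r)$.

Suppose that $p<N$ is the least even index with $m_p\neq m_p'$. The coefficient of $\varepsilon^p$ gives $\int[K(Mx)^2]_p\,d\eta=0$. Choose $M=M_\xi$, where $M_\xi x=(\xi\cdot x,0,\dots,0)$. This yields
$$\frac{i^p}{p!}\,\mathbb E(w-w')^p\,(m_p-m_p')(\xi)=0$$
for all $\xi$, a contradiction. So $(S-S')^+=O(\varepsilon^N)$. By (A1), the coefficient of $\varepsilon^N$ is then the left side of (A3). ∎

If $N=\infty$, Lemma 3 shows that $\mu'$ has the moments of $\mu$ or of its reflection. Determinacy then gives equivalence. It remains to exclude $N<\infty$.

### 3. The second eigenvalue

Suppose that $N<\infty$, and fix $\xi$ with $f(\xi)g(\xi)\ne0$. In this subsection $m_j,f,g$ denote their values at $\xi$. We have $m_2=m_2'$, and this number is positive, since otherwise $f=0$. Let $S=S_\mu(\varepsilon M_\xi)$. Then $S\sim\sum\varepsilon^jm_jP_j$, where $P_j$ has kernel $i^j(w-w')^j/j!$.

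On the antisymmetric square $\wedge^2H$, with $u\wedge v=(u\otimes v-v\otimes u)/\sqrt2$, define
$$W=\varepsilon^{-2}\,S\otimes S,\qquad L_j=P_0\otimes P_j+P_j\otimes P_0.$$
Then $\Lambda(W)=\varepsilon^{-2}\lambda_1\lambda_2$. The operator $P_0\otimes P_0$ vanishes on $\wedge^2H$. The operator $L_j$ vanishes on $\wedge^2(\mathbf 1^\perp)$, and $L_j(\mathbf 1\wedge u)=\mathbf 1\wedge P_ju$ for $u\perp\mathbf 1$. The compression of $P_2$ to $\mathbf 1^\perp$ has kernel $ww'$. Since $m_1=m_1'=0$, it follows that
$$W,W'\longrightarrow m_2L_2=c\,ee^*,\qquad c=m_2w_2,\qquad e=\mathbf 1\wedge\frac{w}{\sqrt{w_2}}.$$

We use Lemma 1 with the involution $J\otimes J$, which sends $e$ to $-e$. The two parts of $W$ are
$$\varepsilon^2W^+=S^+\otimes S^++S^-\otimes S^-,\qquad\varepsilon^2W^-=S^+\otimes S^-+S^-\otimes S^+.$$
By Lemma 3, $S^+-S'^+=O(\varepsilon^N)$. Also
$$2\,(S^-\otimes S^--S'^-\otimes S'^-)=(S-S')^-\otimes(S+S')^-+(S+S')^-\otimes(S-S')^-=O(\varepsilon^N).$$
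Consequently
$$(W-W')^+=O(\varepsilon^{N-2}),$$
$$(W-W')^-=\varepsilon^{n-2}\big(fL_n+o(1)\big),\qquad(W+W')^-=\varepsilon^{r-2}\big(gL_r+o(1)\big).$$
The odd parts now contribute at order $N-4$, before the even part does. Lemma 1 gives
$$\Lambda(W)-\Lambda(W')=c^{-1}fg\operatorname{Re}\langle L_ne,L_re\rangle\,\varepsilon^{N-4}+o(\varepsilon^{N-4}).$$

Since $w'$ is symmetric, $P_n$ maps the function $w$ to $-i^nq_n(w)/n!$, where
$$q_n(s)=\mathbb E[(s+w)^nw]=\sum_{j<n,\ j\text{ even}}\binom nj w_{n+1-j}\,s^j.$$
The inner product $\langle\mathbf 1\wedge u,\mathbf 1\wedge v\rangle$ is the Hermitian covariance of $u$ and $v$. Therefore
$$\langle L_ne,L_re\rangle=-\frac{i^N}{n!\,r!\,w_2}\operatorname{Cov}\big(q_n(w),q_r(w)\big),$$
which proves (3).

The even polynomials $q_n,q_r$ have positive coefficients and degree at least two, so they are strictly increasing in $|s|$. As $|w|$ is not constant, Chebyshev's association argument gives
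$$2\operatorname{Cov}\big(q_n(w),q_r(w)\big)=\mathbb E\big[(q_n(w)-q_n(w'))(q_r(w)-q_r(w'))\big]>0.$$
So (3) contradicts (2), and Theorem 1 follows. ∎

## Appendix B: Proof of Theorem 2

Lemmas 2 and 3 use only $\lambda_1$. It is again enough to exclude $N<\infty$. We remove the even moments from (A3) with a differential operator of the kind used in Cayley's $\Omega$-process.

Write the Taylor series of $K$ as $\kappa(|x|^2)$, where $\kappa(s)=\sum_j(-1)^jw_{2j}s^j/(2j)!$ is a formal series. The left side of (A3) is a polynomial in $B=M^TM$, so it vanishes for every symmetric $B$. Fix $u,v\in\mathbb R^d$, and define
$$\mathcal D=\partial_{uu^T}\partial_{vv^T}-\partial^2_{(uv^T+vu^T)/2},\qquad\delta(x,y)=(u\cdot x)(v\cdot y)-(v\cdot x)(u\cdot y),$$
where the derivatives are directional derivatives in $B$. The chain rule gives
$$\mathcal D\,\Phi(z_1^TBz_1,\dots,z_k^TBz_k)=\sum_{j<l}\delta(z_j,z_l)^2\,\partial_j\partial_l\Phi.$$

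Thus $\mathcal D$ annihilates the first integral in (A3). In the second integral the vectors are $x$, $y$ and $x-y$, and every pair gives $\delta(x,y)^2$. Evaluating at $B=\xi\xi^T$, we obtain
$$\psi\iint\delta(x,y)^2(\xi\cdot x)^{n-2}(\xi\cdot y)^{r-2}\,d\eta(x)\,d\zeta(y)=0.$$
Here $\psi$ is the coefficient of $s^{n-2}t^{r-2}$ in
$$\dot\kappa(s^2)\dot\kappa(t^2)\kappa((s-t)^2)+\big(\dot\kappa(s^2)\kappa(t^2)+\kappa(s^2)\dot\kappa(t^2)\big)\dot\kappa((s-t)^2),$$
and $\dot\kappa$ is the derivative of $\kappa$. After the substitution $(s,t)\mapsto(is,-it)$, every monomial of even total degree has a positive coefficient. So $\psi\ne0$. Hence, for every $\xi$, the Hessians $F=\nabla^2f(\xi)$ and $G=\nabla^2g(\xi)$ satisfy
$$F(u,u)G(v,v)-2F(u,v)G(u,v)+F(v,v)G(u,u)=0\qquad\text{for all }u,v.\tag{B1}$$

*Claim: if $F,G\ne0$ satisfy (B1), their common kernel has codimension at most two.*

This is clear if both have rank one. Otherwise we may assume that $F=\operatorname{diag}(F_1,\dots,F_d)$ has rank at least two, with its nonzero entries first. Suppose $F_j\ne0$. Taking $u$ to be the $j$-th basis vector in (B1) shows that
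$$G=-(G_{jj}/F_j)\,F\qquad\text{on the hyperplane }\{v_j=0\}.$$

- If $F$ has rank two, the cases $j=1,2$ give $G_{kl}=0$ whenever $k\ge3$. So $\ker F\subset\ker G$.
- If $F$ has rank at least three, any two of the ratios $G_{jj}/F_j$ with $j\le3$ sum to zero, so all three vanish. Then $G$ vanishes on three coordinate hyperplanes. Every entry $G_{kl}$ belongs to one of them, so $G=0$, which is excluded.

This proves the claim.

Now $2m_3=(m_3-m_3')+(m_3+m_3')$. The first summand is $0$ or $f$, and the second is $0$ or $g$. So $\nabla^2m_3(\xi)$ has rank at most two on the dense set of $\xi$ where $F,G\ne0$, and hence for all $\xi$. But $\nabla^2m_3(\xi)=6\int(\xi\cdot x)xx^Td\mu$, which contradicts the hypothesis. ∎

## Appendix C: Proof of Theorem 3

By Lemma 2, we may assume that both profiles are centered probability measures with all moments. Let $\bar\mu$ be the $O(d)$-average of $\mu'$. Let $S,S',\bar S$ be the operators of $\mu,\mu',\bar\mu$ at $M=\varepsilon I$. Let $\ell\ge2$ be the least degree for which $h=m_\ell'-\bar m_\ell\ne0$, or $\infty$ if there is none.

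The operator $\bar S$ is the average of the conjugates of $S'$ under $O(d)$. So $Z=S'-\bar S=O(\varepsilon^\ell)$ satisfies $\operatorname{tr}QZ=0$ for every finite-rank spectral projection $Q$ of $\bar S$. In particular, the first variation of the top eigenvalue vanishes, and
$$\lambda_1(S)=\lambda_1(S')=\lambda_1(\bar S)+O(\varepsilon^{2\ell}).\tag{C1}$$

The odd moments of $\mu$ and $\bar\mu$ vanish, and their moments of even degree $p$ are multiples of $|\xi|^p$. If they first differ in degree $p$, Lemma 1 shows that $\lambda_1(S)-\lambda_1(\bar S)$ has exact order $\varepsilon^p$. Thus they agree in all degrees below $2\ell$. If $\ell=\infty$, then $\mu'=\mu$ by determinacy.

Suppose that $\ell<\infty$. Then $S-\bar S=O(\varepsilon^{2\ell})$, so
$$\lambda_2(S')=\lambda_2(S)=\lambda_2(\bar S)+O(\varepsilon^{2\ell}).\tag{C2}$$

For a centered probability profile with all moments and covariance matrix $C$, the top eigenprojection is $P(0)+O(\varepsilon^2)$. Remove the top eigenvalue from the operator and divide by $\varepsilon^2$. By (A2), the result converges in norm to the operator with kernel $\omega^TC\omega'$, whose nonzero eigenvalues are those of $w_2C$.

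If $\ell=2$, the covariance of $\mu'$ is not scalar, so its largest eigenvalue exceeds that of its rotational average. This contradicts (C2).

Let $\ell\ge3$. The covariance of $\bar\mu$ is a positive scalar matrix, since $\mu'\ne\delta_0$. So the eigenvalues $\lambda_2(\bar S),\dots,\lambda_{d+1}(\bar S)$ form an isolated cluster. Its spectral subspace $E_\varepsilon$ is $O(d)$-invariant and converges to the space of linear functions. For small $\varepsilon$ it is therefore irreducible, and the $d$ eigenvalues coincide by Schur's lemma. Let $Q$ be the spectral projection of $\bar S$ for its top $d+1$ eigenvalues. By (C1) and (C2),
$$\sum_{j\le d+1}\lambda_j(S')\le\lambda_1(S')+d\,\lambda_2(S')=\operatorname{tr}Q\bar S+O(\varepsilon^{2\ell})=\operatorname{tr}QS'+O(\varepsilon^{2\ell}).\tag{C3}$$

Choose $k$ with $\partial_kh\ne0$. The function $\mathcal P[h]\omega_k$ is a polynomial with leading part $-i^\ell w_2\,\partial_kh/\ell!$, of degree $\ell-1\ge2$. Since $K$ is integrable, $\rho$ has a density, so this polynomial is not affine $\rho$-almost everywhere. Take unit vectors $u\in E_\varepsilon$ converging to $\omega_k/\sqrt{w_2}$. Since $\varepsilon^{-\ell}Z\to\mathcal P[h]$, and $Q$ converges to the projection onto affine functions, there are constants $c_1,c_2>0$ with
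$$\beta:=\|(1-Q)S'u\|=\|(1-Q)Zu\|\ge c_1\varepsilon^\ell,\qquad\alpha:=\langle u,S'u\rangle\le c_2\varepsilon^2.$$

Put $v=(1-Q)S'u/\beta$. In an orthonormal basis of the range of $Q$ containing $u$, replace $u$ by $u\cos\theta+v\sin\theta$. Since $S'\ge0$, the trace of $S'$ on the span increases by at least $\beta\sin2\theta-\alpha\sin^2\theta$. Taking $\theta$ to be a small fixed multiple of $\varepsilon^{\ell-2}$ makes this at least a positive multiple of $\varepsilon^{2\ell-2}$. By Ky Fan's principle, the new trace is at most the left side of (C3). This is a contradiction. ∎

## Appendix D: Gaussian and Matérn Correlations

**Proof of the Corollary.** The operator on $L^2(\mu)$ with kernel $e^{-(x-y)^TB(x-y)/2}$ depends holomorphically on the complex symmetric matrix $B$, in Hilbert–Schmidt norm, on $\{\operatorname{Re}B>0\}$. For real $B$ the kernel is strictly positive. So $\lambda_1$ is simple by the Perron–Jentzsch theorem, and hence real analytic in $\Sigma$.

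For $d=1$, the antisymmetric square of the operator acts on $L^2(\{x_1<x_2\},\mu\otimes\mu)$ with kernel $\det[e^{-B(x_j-y_k)^2/2}]_{j,k\le2}>0$. So $\lambda_1\lambda_2$ is also real analytic (it vanishes identically for a point mass). A nonzero real analytic function on a connected open set has a null zero set. This proves (i).

The traces $\operatorname{tr}T_\mu^k$ for $k\ge2$ are real analytic in $\Sigma$ and determine the nonzero spectrum. If the spectra agree on a set of positive measure, they therefore agree for all $\Sigma$, and Theorem 1 applies. This proves (ii). ∎

**Proof of Theorem 4.** The first trace is the mass, so we may normalize and center both profiles. For noninteger $\nu$, the series for $\mathcal K_\nu$ gives $K(x)=a(|x|)+|x|^{2\nu}b(|x|)$. Here $a,b$ are even entire functions, and
$$a(s)=\sum_{j\ge0}\frac{(s^2/4)^j}{j!\,(1-\nu)(2-\nu)\cdots(j-\nu)}.$$

We have $\sum_j\lambda_j^k=\int\prod_{l\in\mathbb Z/k}K(M(x_l-x_{l+1}))\,d\mu^{\otimes k}$, which is continuous in $M$. At $M=\varepsilon M_\xi$ it has the form $\sum_{j=0}^k\varepsilon^{2\nu j}F_j(\varepsilon^2)$ with $F_j$ entire. The exponents $2\nu j+2l$ are distinct, so $F_0$ is determined. Thus both profiles have the same
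$$\tau_k(\varepsilon)=\int\prod_{l\in\mathbb Z/k}a\big(\varepsilon\,\xi\cdot(x_l-x_{l+1})\big)\,d\mu^{\otimes k},\qquad k=2,3.$$

Let $[s^nt^r]$ denote a Taylor coefficient. For even $p$ and odd $n,r\ge3$, put
$$\gamma_p=[s^p]\,a(s)^2,\qquad c_{n,r}=[s^nt^r]\,\big(a(s-t)-a(s)a(t)\big)^2.$$
These are rational functions of $\nu$ with rational coefficients. As $\nu\to\infty$, $a(\sqrt{2\nu}\,s)\to e^{-s^2/2}$ coefficientwise, so the two rescaled series tend to $e^{-s^2}$ and $e^{-s^2-t^2}(e^{st}-1)^2$. The corresponding coefficients of these limits are nonzero, as the substitution $(s,t)\mapsto(is,-it)$ shows. Hence $\gamma_p\ne0$ and $c_{n,r}\ne0$ for transcendental $\nu$.

Define $n,r,N,f,g$ as in Appendix A. Let $p\le N$ be even, and suppose the even moments of order below $p$ agree. The coefficient of $\varepsilon^p$ in $\tau_k$ is a linear combination of products of $k$ moments with total order $p$. Each product has zero or two odd factors. For odd $j,l$,
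$$2(m_jm_l-m_j'm_l')=(m_j-m_j')(m_l+m_l')+(m_j+m_j')(m_l-m_l').$$
When $j+l\le N$, this vanishes unless $\{j,l\}=\{n,r\}$.

For $p<N$, comparing $\tau_2$ therefore gives $2\gamma_p(m_p-m_p')=0$. By induction, all even moments of order below $N$ agree. If $N<\infty$, comparing $\tau_2$ and $\tau_3$ at order $N$ gives
$$\begin{aligned}2\gamma_N(m_N-m_N')+fg\,[s^nt^r]\,a(s-t)^2&=0,\\3\gamma_N(m_N-m_N')+3fg\,[s^nt^r]\,a(s)a(t)a(s-t)&=0.\end{aligned}$$
Since $[s^nt^r]\,a(s)^2a(t)^2=0$, elimination gives $c_{n,r}f(\xi)g(\xi)=0$ for all $\xi$. This is impossible. So $N=\infty$, and the profiles are equivalent. ∎

## Appendix E: Proof of Theorem 5

**(a)** Put $t=\sigma^{-2}$ and $K_t(x)=e^{-tx^2/2}$. We perturb the profile $\delta_0$. Give signed measures on $\mathbb R$ the norm $\|\alpha\|=\int e^{|x|}d|\alpha|$. Let $\mathcal A$ be the Banach algebra, under convolution, of signed measures on $[0,\infty)$ with finite norm $\int e^{\sqrt s}\,d|z|(s)$. Write $1$ for its unit, and $\hat z(t)=\int e^{-ts}dz(s)$.

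Let $G_k(\alpha)\in\mathcal A$ be the image of $\alpha^{\otimes k}$ under the map
$$(x_1,\dots,x_k)\mapsto\tfrac12\Big(x_1^2+\sum_{j<k}(x_j-x_{j+1})^2+x_k^2\Big).$$
This expression is at most $(\sum|x_j|)^2$, so $G_k$ comes from a $k$-linear map of norm at most one. By the implicit function theorem, the equation
$$z+\sum_{k\ge1}z^{k+1}G_k(\alpha)=1\tag{E1}$$
has a $C^1$ solution $z(\alpha)=1-G_1(\alpha)+O(\|\alpha\|^2)$ for small $\alpha$.

For small $\alpha\ge0$ we have $\frac12<\hat z(t)<2$ for all $t>0$. Hence
$$\varphi=\sum_{k\ge0}\hat z(t)^{k+1}\,T_\alpha^kK_t$$
converges uniformly and is positive. Since $(T_\alpha^kK_t)(0)=\widehat{G_k(\alpha)}(t)$, equation (E1) gives $\varphi(0)=1$. Therefore $T_{\delta_0+\alpha}\varphi=K_t+T_\alpha\varphi=\varphi/\hat z(t)$. A positive eigenfunction of a positive kernel belongs to the top eigenvalue, so
$$\lambda_1(\delta_0+\alpha;\sigma^2)=1/\hat z(t)\qquad\text{for all }\sigma>0.$$

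The map $G_1$ is the push-forward by $x\mapsto x^2$. It depends only on the even part $\alpha^{\rm ev}$, and it maps the even measures isometrically onto $\mathcal A$. So
$$1-z(\alpha)=G_1\big(\alpha^{\rm ev}+\mathcal N(\alpha)\big),$$
where $\mathcal N$ is $C^1$, takes even values, and satisfies $\mathcal N(0)=0$ and $D\mathcal N(0)=0$. Choose $0<\theta\le1/4$ so small that all of the above holds, and $\mathcal N$ is $\frac18$-Lipschitz, on the ball of radius $2\theta$.

Fix $\alpha\ge0$ that is not even, with $\|\alpha\|\le\theta$. For an even signed measure $h$, let $h=h_+-h_-$ be its Jordan decomposition. The maps $h\mapsto h_\pm$ are $1$-Lipschitz, so
$$h\longmapsto\mathcal N(\alpha+h_-)-\mathcal N(\alpha^{\rm ev}+h_+)$$
is a contraction of the ball $\|h\|\le\theta$ of even measures. At its fixed point, $z(\alpha+h_-)=z(\alpha^{\rm ev}+h_+)$. Hence the positive measures
$$\mu=\delta_0+\alpha+h_-,\qquad\mu'=\delta_0+\alpha^{\rm ev}+h_+$$
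have the same $\lambda_1$ for all $\sigma$. The second is even. A center of symmetry of the first would have to be its heaviest atom, the origin, but $\mu$ is not even.

**(b)** Take the product of each of these profiles with $\delta_{-1}+\delta_1$ in the second coordinate, and with $\delta_0$ in any remaining coordinates. For $\Sigma=\sigma^2I$ the operator is a tensor product, with eigenvalues $\lambda_j\,(1\pm e^{-2t})$.

Each one-dimensional profile from (a) has the form $\delta_0+\beta$ with $\beta\ge0$ and $\|\beta\|\le\frac12$. It has $\lambda_1\ge1$, and
$$\lambda_2\le\operatorname{tr}S-\langle\mathbf 1,S\mathbf 1\rangle=\int(1-e^{-tx^2})\,d\beta\le\tfrac12\min(1,t)<\frac{1-e^{-2t}}{1+e^{-2t}}.$$
So the two largest eigenvalues of either product are $\lambda_1(1\pm e^{-2t})$. Exactly one of the products has a center of symmetry, so no rigid motion relates them.

**(c)** Both supports have convex hull $[-1,31]$. An equivalence would therefore be the identity or $x\mapsto30-x$. The first is excluded because $a$ is not even, and the second because it does not preserve $\{0,10,30\}$.

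For $K=\cos$, the only possible nonzero eigenvalues are $\frac12\big(\hat A(0)\pm|\hat A(2/\sigma)|\big)$, where the hat now denotes the Fourier transform. Since $|\hat A|=|\hat A'|$, they agree.

For the Laplace kernel, put $q(x)=e^{2x/\sigma}$. For $x_1<\dots<x_k$, row reduction gives
$$\det\big[e^{-|x_j-x_l|/\sigma}\big]=\prod_{j<k}\Big(1-\frac{q(x_j)}{q(x_{j+1})}\Big)=\big(L(x_1)\cdots L(x_k)\big)_{11},$$
where
$$L(x)=\begin{pmatrix}1\\-1/q(x)\end{pmatrix}\begin{pmatrix}1&q(x)\end{pmatrix}.$$
By Fredholm's expansion, $\det(1+zT_{A\,dx})=Y(A)_{11}$, where
$$Y(A)=I+\sum_{k\ge1}z^k\int_{x_1<\dots<x_k}L(x_1)\cdots L(x_k)\prod_jA(x_j)\,dx_j.$$

The matrix $Y$ is multiplicative over profiles supported in consecutive disjoint intervals. Translation by $s$ conjugates it by $\operatorname{diag}(e^{s/\sigma},e^{-s/\sigma})$. With $\Gamma=\operatorname{diag}(1,-1)$ we have $L(-x)=\Gamma L(x)^T\Gamma$. Writing $Y=Y(a)$, we obtain
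$$Y(a(-\,\cdot))=\Gamma Y^T\Gamma=\begin{pmatrix}Y_{11}&-Y_{21}\\-Y_{12}&Y_{22}\end{pmatrix}=DYD^{-1},\qquad D=\operatorname{diag}(-Y_{21},Y_{12}).$$
The matrix $D$ is invertible for small $z\ne0$, because $Y_{12}=z\int qa+O(z^2)$ and $Y_{21}=-z\int a/q+O(z^2)$.

Since $D$ is diagonal, it commutes with the translation matrices. Multiplying over the three blocks gives $Y(A')=D\,Y(A)\,D^{-1}$, so the $(1,1)$ entries agree for small $z$. The two Fredholm determinants are entire, and hence identical. Their zeros give the same eigenvalues, with multiplicities. ∎
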